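# A Short Proof of the Closed Form for the Service Fulfillment Risk Index

Claude

*Autonomous unpublished manuscript*

The *service fulfillment risk index* (SRI) measures the risk of late service on a vehicle route with uncertain travel times. The main theorem of Zhang, Zhang, Lim, and Sim (2021) evaluates it in closed form when travel times are bounded only from below and their distribution lies in a type-1 Wasserstein ball around the empirical distribution. The original proof reformulates the index, dualizes an infinite-dimensional problem, and then solves a linear program by cases. We give a self-contained proof that uses none of these steps. Because truncating the empirical delays preserves their order, the constraint that defines the SRI is a list of linear inequalities in one unknown. One inequality is the theorem's feasibility test, and the others are the terms of its formula. The argument covers every $\ell_p$ norm, radius, sample size, and service level $\gamma<1$ at once. The endpoint $\gamma=1$, where the formula needs a convention, is treated separately.

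*Key words:* vehicle routing, Service Fulfillment Risk Index, Wasserstein distance, conditional value-at-risk

## 1. Introduction

In vehicle routing with time windows, a planner who knows travel times only through data must judge how likely each customer is to be served late, and by how much. Routing algorithms make this judgment for a very large number of candidate routes, so the decision criterion must be cheap to evaluate.

Zhang et al. (2021) propose the Service Fulfillment Risk Index (SRI) for this purpose. Its definition nests three optimization problems, the innermost of which ranges over a Wasserstein ball of distributions. Their main theorem (Theorem 3 of that paper) shows that the index can nevertheless be computed by sorting the observed delays and comparing ratios of partial sums. We derive this theorem directly from the definition. References to their numbered results follow the accepted manuscript of April 21, 2020.

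### Related literature

Jaillet et al. (2016) bring the riskiness index of Aumann and Serrano (2008) to routing. Zhang et al. (2019) introduce the essential riskiness index, which is the SRI at service level zero, and solve its sample-based subproblems in closed form. Later work places such indices in broader routing frameworks (Ghosal et al. 2024, Zhang et al. 2024). The only proof of the Wasserstein closed form known to us is the original one, although we have not examined the proofs in those two later papers.

In *distributionally robust optimization*, it is well known that a type-1 Wasserstein ball often raises an expected loss by exactly the radius times a Lipschitz constant. Mohajerin Esfahani and Kuhn (2018, Theorem 6.3) prove this for convex losses with unrestricted support, and Kuhn et al. (2024, Proposition 6.18) extend it to spectral risk measures. Chu et al. (2024, Theorems 3.1 and 3.2) give general conditions and proofs without duality. Our Proposition 2 is an instance of this principle, and its proof borrows from this literature the idea of moving a small mass a long way. These results can replace the middle step of the original proof, but its first and last steps remain.

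In the theory of *conditional value-at-risk* (CVaR), the expression of an empirical CVaR as a weighted sum of order statistics is standard (Rockafellar and Uryasev 2002; see also Ogryczak and Tamir 2003). Finding a threshold from sorted partial sums is likewise familiar from projection onto a simplex (Held et al. 1974, Condat 2016). We use both ideas and prove what we need of them.

### Contributions

The closed form is due to Zhang et al. (2021). Our contribution is the proof, which is simpler in two ways.

1. **One identity gives the whole theorem.** We evaluate the constraint in the definition of the SRI for every value of its variable. The feasibility test and the formula can then be read off together. There is no need to reformulate the index, construct dual solutions, or locate a maximizing index.

2. **The tools are elementary.** Apart from basic properties of expectation, the only outside fact used is Hölder's inequality. No result of Zhang et al. (2021) and no duality or regularization theorem is assumed.

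**Table 1** Comparison of the two proofs

| Task | Zhang et al. (2021) | This paper |
|---|---|---|
| Reformulate the index | Their Theorem 1: cases on the service level and two arguments by contradiction | Not needed |
| Compute a worst-case expectation | Their Theorem 2: infinite-dimensional duality, dual norms, and linear programming duality | A Lipschitz bound and one perturbation (Proposition 2) |
| Solve for the index | Their EC.1.5: matching primal and dual solutions, with cases on the tail size and the maximizing index | One identity (Proposition 3) |
| Detect infeasibility | Their Proposition 3(ii) and Theorem 2 | The same identity |

### Overview

Section 2 describes the delay on a route, and Section 3 defines the index and the ambiguity set. Section 4 derives the closed form, and Section 5 concludes. The electronic companion, which follows the references, proves Propositions 2 and 3 (EC.1) and treats two boundary cases (EC.2).

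### Notation

Vectors are in boldface and random quantities carry a tilde. We write $(x)^+=\max\{x,0\}$. An empty sum is zero, and $\min\emptyset=+\infty$. The exponent $p\in[1,\infty]$ is fixed, with $1/\infty=0$.

## 2. Formulation of the Delay

Fix a routing solution and a visited node with finite deadline $\overline\tau$. Suppose the vehicle traverses $n\ge1$ arcs from the depot to this node. Let $\boldsymbol z$ be the vector of travel times on all arcs of the network, numbered so that these $n$ arcs come first, in the order traveled. If $\underline\tau_j$ is the earliest service time at the $j$th stop, then the service start times and the *delay* are

$$
t_0=0,\qquad t_j=\max\{t_{j-1}+z_j,\ \underline\tau_j\}\quad(j=1,\dots,n),\qquad \xi(\boldsymbol z)=t_n-\overline\tau. \tag{1}
$$

Put

$$
L=n^{1-1/p},\qquad h(\boldsymbol z)=z_1+\dots+z_n-\overline\tau .
$$

Thus $h$ is the delay of a vehicle that never waits. In the notation of Zhang et al. (2021), $\xi(\boldsymbol z)$ is $\xi_l(\boldsymbol x,\boldsymbol z)$ and $L$ is $|\mathcal A_l(\boldsymbol x)|^{(p-1)/p}$.

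**Proposition 1** *For all $\boldsymbol z$ and $\boldsymbol z'$, we have $\xi(\boldsymbol z)\ge h(\boldsymbol z)$ and $|\xi(\boldsymbol z)-\xi(\boldsymbol z')|\le L\|\boldsymbol z-\boldsymbol z'\|_p$.*

*Proof:* Let $t'_j$ be the start times under $\boldsymbol z'$. By (1), $t_j\ge t_{j-1}+z_j$ and $|t_j-t'_j|\le|t_{j-1}-t'_{j-1}|+|z_j-z'_j|$. Sum each inequality over $j$, and use Hölder's inequality $\sum_{j=1}^n|z_j-z'_j|\le L\|\boldsymbol z-\boldsymbol z'\|_p$. □

## 3. Service Fulfillment Risk Index

Let $\mathcal F$ be a set of distributions and let $\gamma\in[0,1)$ be a service level. The worst-case CVaR of a random variable $\tilde v$ is

$$
\mathcal F\text{-CVaR}_\gamma(\tilde v)=\min_{\beta\in\mathbb R}\Big\{\beta+\frac1{1-\gamma}\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}[(\tilde v-\beta)^+]\Big\}. \tag{2}
$$

For a single distribution, this is the ordinary $\mathrm{CVaR}_\gamma$.

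**Definition 1 (Zhang et al. 2021)** *The SRI of an uncertain delay $\tilde\xi$ is*

$$
\rho_\gamma(\tilde\xi)=\min\big\{\alpha\ge0 \;\big|\; \mathcal F\text{-CVaR}_\gamma(\max\{\tilde\xi,-\alpha\})\le0\big\}. \tag{3}
$$

### Wasserstein ambiguity

Travel times lie in $\mathcal W=\{\boldsymbol z\mid\boldsymbol z\ge\underline{\boldsymbol z}\}$ for a given vector $\underline{\boldsymbol z}$. Given observations $\hat{\boldsymbol z}_1,\dots,\hat{\boldsymbol z}_N\in\mathcal W$, let $\tilde{\boldsymbol z}^\dagger$ follow the empirical distribution $\mathbb P^\dagger$, which puts mass $1/N$ on each observation. Fix a radius $\theta\ge0$. From now on, $\mathcal F$ consists of the distributions $\mathbb P$ of $\tilde{\boldsymbol z}$ on $\mathcal W$ such that

$$
\inf\ \mathbb E\big[\|\tilde{\boldsymbol z}-\tilde{\boldsymbol z}^\dagger\|_p\big]\le\theta,
$$

where the infimum is over all joint distributions with marginals $\mathbb P$ and $\mathbb P^\dagger$.

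This ambiguity adds the same amount to the expectation of every truncation of the delay.

**Proposition 2** *For every $c\in\mathbb R$,*

$$
\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}\big[\max\{\xi(\tilde{\boldsymbol z}),c\}\big]=\theta L+\frac1N\sum_{\omega=1}^N\max\{\xi(\hat{\boldsymbol z}_\omega),c\}. \tag{4}
$$

*Proof:* Given in EC.1.1.

## 4. Evaluating the SRI in Closed Form

Sort the observed delays $\xi(\hat{\boldsymbol z}_\omega)$ as $\xi_{(1)}\ge\dots\ge\xi_{(N)}$, and put

$$
k=(1-\gamma)N,\qquad S_i=\sum_{\omega=1}^i\xi_{(\omega)},\qquad C=\mathrm{CVaR}_\gamma\big(\xi(\tilde{\boldsymbol z}^\dagger)\big).
$$

The number $k\in(0,N]$ need not be an integer, whereas the index $i$ always is.

### The closed-form evaluation

The truncated delays $\max\{\xi_{(\omega)},-\alpha\}$ remain sorted for every $\alpha$. Their CVaR is therefore a weighted sum whose weights do not depend on $\alpha$, and the truncation replaces a final block of its terms by $-\alpha$. This gives the following identity.

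**Proposition 3** *For every $\alpha\in\mathbb R$,*

$$
k\cdot\mathcal F\text{-CVaR}_\gamma\big(\max\{\xi(\tilde{\boldsymbol z}),-\alpha\}\big)=\theta NL+\max\Big\{kC,\ \max_{0\le i<k}\big\{S_i-(k-i)\alpha\big\}\Big\}. \tag{5}
$$

*Proof:* Given in EC.1.2.

**Theorem 1 (Zhang et al. 2021, Theorem 3)** *Consider the delay (1) and the ambiguity set of Section 3, with $p\in[1,\infty]$, $\theta\ge0$, and $\gamma\in[0,1)$. If $C>-\theta L/(1-\gamma)$, then $\rho_\gamma(\xi(\tilde{\boldsymbol z}))=+\infty$. Otherwise,*

$$
\rho_\gamma(\xi(\tilde{\boldsymbol z}))=\max_{0\le i<(1-\gamma)N}\ \frac{S_i+\theta NL}{(1-\gamma)N-i}. \tag{6}
$$

*Proof:* By (5), the CVaR constraint in (3) holds if and only if

$$
kC+\theta NL\le0\qquad\text{and}\qquad\alpha\ge\frac{S_i+\theta NL}{k-i}\quad\text{for all }0\le i<k .
$$

The first condition says that $C\le-\theta L/(1-\gamma)$. If it fails, no $\alpha$ is feasible. If it holds, the least feasible $\alpha$ is the largest of the lower bounds, which is nonnegative because the bound for $i=0$ is. □

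Formula (6) is formula (14) of Zhang et al. (2021), who write the term $i=0$ separately as $\theta L/(1-\gamma)$. When $k$ is an integer, they also list a term $i=k$. That term has denominator zero and numerator $kC+\theta NL\le0$. They read it as $-\infty$, so it does not affect the maximum.

**Example 1** Let the observed delays be $2,-1,-6,-10$, and take $\gamma=1/8$, $\theta=1/4$, and $p=1$. Then $k=3.5$, $\theta NL=1$, and $kC=-10$. The right-hand side of (5) is

$$
\max\{-9,\ \ 1-3.5\alpha,\ \ 3-2.5\alpha,\ \ 2-1.5\alpha,\ \ -4-0.5\alpha\}.
$$

The constant term is negative, so the index is finite. The other terms vanish at $2/7$, $6/5$, $4/3$, and $-8$, so the index is $4/3$.

### Advancing the deadline

Zhang et al. (2021) reach the closed form by first showing that ambiguity acts like an earlier deadline. Here that fact is a consequence of the closed form.

**Corollary 1** *In the setting of Theorem 1, let $\delta=\theta L/(1-\gamma)$. Then $\rho_\gamma(\xi(\tilde{\boldsymbol z}))$ equals $\delta$ plus the SRI under the empirical distribution with deadline $\overline\tau-\delta$.*

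*Proof:* The earlier deadline replaces $C$ by $C+\delta$ and $S_i$ by $S_i+i\delta$. Apply Theorem 1 to both indices, with radius zero for the second. Each is finite exactly when $C+\delta\le0$. Since $\theta NL=k\delta$, their terms satisfy

$$
\frac{S_i+k\delta}{k-i}=\delta+\frac{S_i+i\delta}{k-i}.\qquad\square
$$

For the $\ell_1$ norm, $\delta=\theta/(1-\gamma)$ does not depend on the route. This is the time buffer in their Theorem 4.

## 5. Conclusion and Future Research

The closed form for the SRI rests on two facts: Wasserstein ambiguity adds a constant to the expected truncated delay, and truncation preserves the order of the observations. Together they turn the definition of the index into linear inequalities in one variable.

The shape of the support is used only to allow arbitrarily large increases in travel times. If travel times also have upper bounds, then the ambiguity set shrinks and our argument gives only an upper bound on the index. It would be useful to find an equally direct evaluation in that setting.

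# Electronic Companion

## EC.1. Proofs of Analytical Results

### EC.1.1. Proof of Proposition 2

Let $f=\max\{\xi,c\}$. By Proposition 1, $f\ge h$ and

$$
f(\tilde{\boldsymbol z})\le f(\tilde{\boldsymbol z}^\dagger)+L\|\tilde{\boldsymbol z}-\tilde{\boldsymbol z}^\dagger\|_p .
$$

Taking expectations, and then the infimum over joint distributions, proves "$\le$" in (4).

For the reverse inequality, let $\boldsymbol d$ have its first $n$ entries equal to $n^{-1/p}$ and the rest equal to zero. Then $\|\boldsymbol d\|_p=1$ and $d_1+\dots+d_n=L$. Fix $\varepsilon\in(0,1)$. Using a coin toss independent of $\tilde{\boldsymbol z}^\dagger$, set $\tilde{\boldsymbol z}=\tilde{\boldsymbol z}^\dagger+(\theta/\varepsilon)\boldsymbol d$ with probability $\varepsilon$, and $\tilde{\boldsymbol z}=\tilde{\boldsymbol z}^\dagger$ otherwise. Then $\tilde{\boldsymbol z}\in\mathcal W$ and $\mathbb E[\|\tilde{\boldsymbol z}-\tilde{\boldsymbol z}^\dagger\|_p]=\theta$, so the distribution of $\tilde{\boldsymbol z}$ belongs to $\mathcal F$. The shift raises $h$ by $\theta L/\varepsilon$, and $f\ge h$, so

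$$
\mathbb E[f(\tilde{\boldsymbol z})]\ge(1-\varepsilon)\,\mathbb E[f(\tilde{\boldsymbol z}^\dagger)]+\varepsilon\,\mathbb E[h(\tilde{\boldsymbol z}^\dagger)]+\theta L .
$$

Letting $\varepsilon\to0$ proves "$\ge$". □

### EC.1.2. Proof of Proposition 3

Let $m=\lceil k\rceil$, and define $w_1=\dots=w_{m-1}=1$ and $w_m=k-m+1$. These weights lie in $(0,1]$ and sum to $k$. For any $v_1\ge\dots\ge v_N$ and any real $\beta$,

$$
k\beta+\sum_{\omega=1}^N(v_\omega-\beta)^+\ \ge\ k\beta+\sum_{\omega=1}^m w_\omega(v_\omega-\beta)\ =\ \sum_{\omega=1}^m w_\omega v_\omega, \tag{EC.1}
$$

with equality at $\beta=v_m$. The last sum is therefore the minimum of the left-hand side over $\beta$. In particular, $kC=\sum_{\omega=1}^m w_\omega\xi_{(\omega)}$.

Now take $v_\omega=\max\{\xi_{(\omega)},-\alpha\}$, which is nonincreasing in $\omega$. Since $(\max\{\xi,-\alpha\}-\beta)^+=\max\{\xi,c\}-\beta$ with $c=\max\{-\alpha,\beta\}$, Proposition 2 evaluates the supremum in (2). Hence

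$$
\begin{aligned}
k\cdot\mathcal F\text{-CVaR}_\gamma\big(\max\{\xi(\tilde{\boldsymbol z}),-\alpha\}\big)-\theta NL
&=\min_\beta\Big\{k\beta+\sum_{\omega=1}^N(v_\omega-\beta)^+\Big\}\\
&=\sum_{\omega=1}^m w_\omega\max\{\xi_{(\omega)},-\alpha\}\\
&=\max_{0\le i\le m}\Big\{\sum_{\omega=1}^i w_\omega\xi_{(\omega)}-\alpha\sum_{\omega=i+1}^m w_\omega\Big\}.
\end{aligned}
$$

The second equality follows from (EC.1). For the third, each expression in braces is at most the preceding sum, term by term, and equality holds when $i$ is the number of indices $\omega\le m$ with $\xi_{(\omega)}>-\alpha$.

The expression in braces equals $kC$ for $i=m$. For $i<m$, which for an integer $i$ means $i<k$, it equals $S_i-(k-i)\alpha$. This is (5). □

## EC.2. Boundary Cases

The model of Zhang et al. (2021) allows two parameter values at which the formula must be interpreted.

**Service level $\gamma=1$.** Expression (2) divides by zero. Following EC.1.2 of their paper, we read it as the worst-case essential supremum, so that $C=\xi_{(1)}$.

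- If $\theta=0$, the constraint in (3) is $\max\{\xi_{(1)},-\alpha\}\le0$. The index is zero when $C\le0$ and is infinite otherwise.
- If $\theta>0$, the distribution constructed in EC.1.1 gives positive probability to a delay of at least $h(\hat{\boldsymbol z}_1)+\theta L/\varepsilon$. This is positive for small $\varepsilon$, so the index is infinite.

These are the conclusions of their Theorem 3 when $\theta L/(1-\gamma)$, the only remaining term of their formula, is read as $0$ for $\theta L=0$ and as $+\infty$ otherwise.

**The departure depot, $n=0$.** The delay is constant, so ambiguity has no effect and (4) holds with $L=0$. The proofs of Proposition 3 and Theorem 1 then apply unchanged. For $\gamma=1$, the conclusion of the first case above holds for every $\theta$.
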